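\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\sort}{sort}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hs}{\mathcal{H}^{\sort}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\title{The sorting trick has dimension-free rates,\\ and uniform sampling does not attain the best one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
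\maketitle

\begin{abstract}
Sorting the arguments of a kernel is an inexpensive way to make an interpolant permutation invariant. Error bounds based on the fill distance justify this method in a fixed dimension $d$, but they lose their content as $d$ grows. We ask what sorting achieves uniformly in $d$, and we answer the question for the Gaussian kernel $\exp(-\gamma|x-x'|^2)$ on $[0,1]^d$. With $n$ uniform random points, the worst-case squared $L^2$ error over all dimensions is $n^{-\kappa(\gamma)+o(1)}$. The exponent $\kappa(\gamma)$ is an explicit function of the bandwidth and lies strictly between $1$ and $2$. The best exponent over all designs is $2$, as is the dimension-free decay exponent of the eigenvalues. Uniform sampling is therefore polynomially suboptimal at every bandwidth. A simple design comes arbitrarily close to the best exponent: it approximately doubles the variance of a bounded number of order statistics and fills in the other coordinates uniformly.
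\end{abstract}

\section{Introduction}

A function on $\mathcal{X}=[0,1]^d$ is \emph{permutation invariant} if it depends on $x$ only through the sorted vector $\sort x$. Chaimanowong and Zhu \cite{CZ} approximate such functions by interpolation with the kernel $\K^{\sort}=\K(\sort\cdot,\sort\cdot)$. They bound the error by the fill distance of the sorted design in the simplex of sorted vectors, and they ask how a design should be chosen to benefit fully from sorting. In their experiments the advantage of sorting appears to grow with $d$. The fill distance cannot describe the limit of large $d$. The simplex contains a segment of length $\sqrt d$, so every set of $n$ points has fill distance at least $\sqrt d/(2n)$.

\bigskip
In this work we ask whether sorted interpolation converges at a rate that is \emph{independent of $d$}, when the kernel is not rescaled with the dimension. We take the uniform measure $\PP$ on $\mathcal X$ and the kernel
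\[
\K(x,x')=\exp(-\gamma|x-x'|^2),\qquad \gamma>0 \text{ fixed}.
\]
There is a reason to expect such a rate. Two uniform points of the cube are at distance of order $\sqrt d$, while after sorting they are at distance of order one, because the sorted vector fluctuates like a Brownian bridge.

\bigskip
We determine the exact exponents. Let $\Err_d(X)$ be the worst-case squared $L^2(\PP)$ error of interpolation on a design $X$, over the unit ball of the sorted reproducing kernel Hilbert space (RKHS). For $n$ independent uniform points we prove that, with high probability, $\Err_d(X)\le n^{-\kappa(\gamma)+o(1)}$ uniformly in $d$, and that the reverse inequality holds for $d\ge n^4$ (Theorems \ref{thm:upper} and \ref{thm:lower}). The exponent is
\begin{equation}\label{eq:kappa}
\kappa(\gamma)=2-\frac2t\operatorname{artanh}\left(\frac{\tanh(t/2)}{\cosh t}\right),
\qquad\text{where}\quad
\cosh t=\frac12\left(1+\sqrt{1+\frac{\pi^2}{2\gamma}}\right),\quad t>0.
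\end{equation}
It satisfies $1<\kappa(\gamma)<2$. In particular, for small $\eta$, fewer than $\eta^{-2}$ uniform samples give $L^2$ error $\eta$ in any number of variables.

\bigskip
The best exponent over all designs is $2$ at every bandwidth (Corollary \ref{cor:optimal}), and the supremum over $d$ of the $j$th eigenvalue of $\K^{\sort}$ is $j^{-2+o(1)}$ (Theorem \ref{thm:eig}). So sampling from the measure in which the error is computed always loses a power of $n$. For each $\eps>0$, the explicit design of Definition \ref{def:design} achieves $n^{-2+\eps}$ in all dimensions, at a cost of $O(d)$ random numbers per point. For the Gaussian kernel and the uniform measure, this answers the design question of \cite{CZ} at the level of dimension-free exponents.

\bigskip
\textbf{Related Works.} The closest work is \cite{CZ}, whose error and eigenvalue bounds have exponent $\nu/d$ for $C^\nu$ kernels, with constants depending on $d$. Canonicalization is compared with group averaging in \cite{TJ}, and through covering numbers in \cite{SFHD}. That symmetry can remove the dependence on $d$ is known for symmetric subspaces of tensor product spaces \cite{Weimar}; see also \cite{BDOT} for symmetric polynomials. The sorted RKHS is not such a subspace. Its kernel is a Gaussian function of the Wasserstein distance between empirical measures on the line, a type of kernel used in \cite{BGLV}.

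Dimension-free rates for Gaussian kernels with decaying shape parameters, under product Gaussian measures and with freely chosen nodes, are studied in \cite{FHW,GRR}. Our limit $d\to\infty$ is a model of that kind, but for finite $d$ our measure is not a product. In a general RKHS, nodes selected with the help of the eigenfunctions attain the rate of the eigenvalues \cite{KU,DKU}. Our design does not use eigenfunctions. Sampling from the error measure itself is known to lose at most logarithmic factors for several classes, including Sobolev classes \cite{SU} and holomorphic functions of infinitely many bounded variables \cite{AB}. It can also perform poorly for polynomial least squares \cite{Adcock}. We are not aware of an earlier determination of an exponent like \eqref{eq:kappa}, even for product Gaussian measures. Our upper bound combines the sampling argument of \cite{KU} with a self-consistent change of density in the spirit of Lewis \cite{Lewis}. The main observation is that this density has a closed form, which also yields a matching lower bound.

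\bigskip
\textbf{Notation.} We write $|\cdot|$ for Euclidean norms, $|\alpha|=\sum_k\alpha_k$ for multi-indices, and $\preceq$ for the positive semidefinite order. Throughout,
\[
N:=d+1,\qquad a:=\sqrt{2\gamma}/\pi .
\]
Positive constants $c,C$ may change from line to line. They may depend on $\gamma$ and on fixed exponents, but never on $d$ or $n$. Dependence on the number $b$ of blocks introduced below is shown by a subscript. \emph{With high probability} (w.h.p.) means with probability tending to one as $n\to\infty$, uniformly over the stated range of $d$.

\section{Sorted Gaussian RKHS}

Let $U_1\le\dots\le U_d$ be the sorted coordinates of $x$; the direction of sorting does not affect $\K^{\sort}$. Put
\[
z=z(x):=\sqrt{2\gamma}\,(U_i-i/N)_{i=1}^d,\qquad\text{so that}\qquad \K^{\sort}(x,x')=e^{-|z-z'|^2/2}.
\]
The Fock space $\mathcal F$ over a Euclidean space is the RKHS of $e^{\langle z,z'\rangle}$. In any orthonormal coordinates, the monomials $z^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal F$, and $|F(z)|\le\|F\|_{\mathcal F}\,e^{|z|^2/2}$ for complex $z$. The unit ball of the RKHS $\Hs$ of $\K^{\sort}$ consists of the functions
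\begin{equation}\label{eq:fock}
f=e^{-|z|^2/2}F(z),\qquad \|F\|_{\mathcal F}\le1 .
\end{equation}
Each such $f$ extends to an entire function of $z$ with $|f(z)|\le e^{|\operatorname{Im}z|^2}$. In particular $|f|\le1$ on $\mathcal X$.

\begin{definition}[Worst-case error]
For $X=\{x_i\}_{i=1}^n$, let $\hat f_n^{\sort}$ be the interpolant of $f$ on $X$ of least norm in $\Hs$, and let
\[
\Err_d(X):=\sup_{\|f\|_{\Hs}\le1}\|f-\hat f_n^{\sort}\|^2_{L^2(\PP)}
=\sup\left\{\|f\|_{L^2(\PP)}^2:\ \|f\|_{\Hs}\le1,\ f|_X=0\right\}.
\]
\end{definition}

The two suprema agree because $f-\hat f^{\sort}_n$ is the orthogonal projection of $f$ onto the functions vanishing on $X$. If $f|_X=0$, then $f$ and $-f$ give the same data. Hence no method based on the values on $X$ has a smaller worst-case error.

\begin{remark}[Comparison with the unsorted kernel]\label{rem:unsorted}
Let $\varrho:=\max_s\int_0^1e^{-\gamma(s-s')^2}ds'<1$. For $n$ uniform points, the off-diagonal entries of $\K(X,X)$ sum to at most $1/2$ with probability at least $1-2n^2\varrho^d$. On this event the unsorted interpolant of any data bounded by $1$ has coefficients bounded by $2$, and hence $L^2(\PP)$ norm at most $2n\varrho^{d/2}$. It is therefore close to zero unless $n$ is exponential in $d$. In contrast, the unit vector $e^{-|z|^2/2}$ of $\Hs$ has squared $L^2(\PP)$ norm at least $e^{-\EE|z|^2}\ge e^{-\gamma/3}$ in every dimension.

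The invariant functions in the unit ball of the unsorted RKHS, which are the targets in \cite{CZ}, lie in the unit ball of $\Hs$. By Schur's test their squared $L^2(\PP)$ norms are at most $\varrho^d$. This is why we pose the dimension-free problem on the larger ball.
\end{remark}

We use two facts about order statistics. The first holds in every dimension and is proved in the appendix.

\begin{lemma}[Sine coordinates]\label{lem:sine}
Let $x\sim\PP$, and for $1\le k<N$ let $\xi_k:=\sqrt{2/N}\sum_i(U_i-i/N)\sin(\pi ki/N)$. Then
\[
|\xi_k|\le\frac{\sqrt N}{k},\qquad \Cov(\xi)\preceq\pi^{-2}I,\qquad \|\xi_k\|_{L^p}\le \frac{3\sqrt p}{k}\quad\text{for even }p .
\]
Since the sine transform is orthogonal, $\Cov(z)\preceq a^2I$.
\end{lemma}

The second describes large dimensions. Let $\mathcal G$ be the RKHS of $e^{-|z-z'|^2/2}$ on $\ell^2$. Every $f\in\mathcal G$ satisfies
\begin{equation}\label{eq:lip}
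|f(z)|\le\|f\|_{\mathcal G},\qquad |f(z)-f(z')|\le\|f\|_{\mathcal G}\,|z-z'| .
\end{equation}
Let $Z:=(a\Gamma_k/k)_{k\ge1}$, where the $\Gamma_k$ are independent standard normal variables.

\begin{lemma}[Brownian limit]\label{lem:coupling}
There is a map $\hat z:\mathcal X\to\ell^2$ with $\K^{\sort}(x,x')=e^{-|\hat z(x)-\hat z(x')|^2/2}$, and a coupling of $x\sim\PP$ with $Z$, such that $\EE|\hat z(x)-Z|^2\le C\log^2(2d)/d$. In particular, $\|f\circ\hat z\|_{\Hs}\le\|f\|_{\mathcal G}$ for $f\in\mathcal G$.
\end{lemma}

\begin{proof}
Let $Q(s):=\sqrt d\,(U_{\lceil ds\rceil}-s)$, and let $\hat z(x)$ be the coefficient sequence of $\sqrt{2\gamma}\,Q$ in the basis $\sqrt2\sin(\pi ks)$ of $L^2(0,1)$. Parseval's identity gives the formula for the kernel. By the theorem of Cs\"org\H{o} and R\'ev\'esz \cite{CR,CH}, there is a coupling with a Brownian bridge $B$ such that $\sup_s|Q(s)-B(s)|>(C\log d+r)/\sqrt d$ has probability at most $Ce^{-cr}$ for all $r\ge0$. The coefficient sequence of $\sqrt{2\gamma}\,B$ has the law of $Z$.
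\end{proof}

\section{A dimension-free theory for sorted interpolation}

\subsection{Approximation error}

We begin with the designs and with three lemmas, whose proofs are in the appendix.

\begin{definition}[Block designs]\label{def:design}
Fix an integer $b\ge2$ and suppose $N\ge2b$. Put $i_j:=\lfloor jN/b\rfloor$ and $N_j:=i_j-i_{j-1}$. For $\delta\in\{1,\frac12\}$, let $\PP_\delta$ be the law of the following random point. Draw
\[
(Y_1,\dots,Y_b)\sim\operatorname{Dirichlet}(\delta N_1,\dots,\delta N_b),
\]
and cut $[0,1]$ into consecutive intervals of these lengths. The coordinates of the point, in uniformly random order, are the $b-1$ cut points together with $N_j-1$ independent uniform points from the $j$th interval, for each $j$. For $N<2b$ put $\PP_\delta:=\PP$.
\end{definition}

The joint law of uniform order statistics shows that $\PP_1=\PP$. Under $\PP_{1/2}$ the cut points have about twice their usual variance.

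The blocks split $z$ into a coarse and a fine part. Put
\[
p_j:=\frac{N_j}{N}\in\left[\frac1{2b},\frac2b\right],\qquad s_j:=\frac{Y_j}{p_j},\qquad y_j:=\sqrt{(N+1)p_j}\,(s_j-1).
\]
The vector $y$ lies in the hyperplane $\sum_j\sqrt{p_j}\,y_j=0$, which we identify isometrically with $\RR^{b-1}$. Under $\PP$ it has identity covariance there. With $U_0:=0$, let $V_{j,r}:=(U_{i_{j-1}+r}-U_{i_{j-1}})/Y_j$ for $1\le r<N_j$. Let $w_j\in\RR^d$ have the entries $\sqrt{2\gamma}\,p_j(V_{j,r}-r/N_j)$ in the positions $i_{j-1}+r$ and zeros elsewhere, and put $w:=\sum_jw_j$. Then
\begin{equation}\label{eq:split}
z=Ly+\sum_{j=1}^bs_jw_j .
\end{equation}
Here $Ly$ is the piecewise linear interpolant of the entries $z_{i_j}$, with $z_0=z_N=0$. It is a linear function of $y$.

Under $\PP_\delta$ the vectors $y$ and $w$ are independent. The law $\nu$ of $w$ does not depend on $\delta$, and it is uniform on a product of simplices. By Stirling's formula, $y$ has density
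\begin{equation}\label{eq:density}
c_{\delta,N}\prod_{j=1}^bs_j^{\delta N_j-1}\quad\text{on }\{\text{all }s_j>0\},\qquad c_b\le c_{\delta,N}\le C_b .
\end{equation}
As $\sum_jp_js_j=1$, the inequality of the means gives $\prod_js_j^{N_j}\le1$. Therefore
\begin{equation}\label{eq:dominate}
\PP_\delta\ge c_b\PP\qquad\text{in every dimension.}
\end{equation}
We regard $\PP_\delta$ also as the law of $(y,w)$, and we compare it with $\GG_\delta:=\mathcal N(0,\delta^{-1}I)\otimes\nu$.

\begin{lemma}[Product approximation]\label{lem:product}
Fix $\eps\in(0,\frac1{10})$ and put $\tau:=\frac12+\eps$. For every sufficiently large $b$ there is $A>0$ such that the following holds for all large $n$ and all $d\ge A\log n$. There are a set $\Omega$ of pairs $(y,w)$ and a finite-rank kernel $R(w,w')=\sum_i\mu_ie_i(w)e_i(w')$, with $\mu_i>0$ and $e_i$ orthonormal in $L^2(\nu)$, with these properties.
\begin{enumerate}
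\item[(i)] For $\delta\in\{1,\frac12\}$, both $\PP(\Omega^c)$ and $\GG_\delta(\Omega^c)$ are at most $n^{-5}$, and $n^{-\eps}\le d\PP_\delta/d\GG_\delta\le n^\eps$ on $\Omega$.
\item[(ii)] $\sum_i\mu_i^\tau\le2$ and $\|\sum_i\mu_i^\tau e_i^2\|_{L^{1/\eps}(\nu)}\le n^\eps$.
\item[(iii)] Let $\mathcal W$ be the RKHS of $e^{-a^2|y-y'|^2/2}R(w,w')$. There is a function $\rho\ge n^{-\eps}$ on $\Omega$ such that each $f$ in the unit ball of $\Hs$ admits $g\in\mathcal W$ with $\|g\|_{\mathcal W}\le n^\eps$ and $|g-\rho f|\le n^{-5}$ on $\Omega$.
\end{enumerate}
\end{lemma}

The next lemma is a variant of the sampling argument in \cite{KU}.

\begin{lemma}[Sampling inequality]\label{lem:sampling}
Fix $\eps\in(0,\frac12)$ and $\tau\in(0,1]$. Let $\mathcal V$ be an RKHS whose kernel has the pointwise expansion $\sum_j\lambda_j\varphi_j(x)\varphi_j(x')$, with $\lambda_j>0$ and $\varphi_j$ orthonormal for a probability measure $\mu$. Suppose $n^\eps\ge4$, and let $\lambda>0$ satisfy
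\[
\Big\|\sum_j\lambda_j^\tau\varphi_j^2\Big\|_{L^{1/\eps}(\mu)}\le\lambda^\tau n^{1-2\eps}.
\]
For independent $x_1,\dots,x_n\sim\mu$, with probability at least $1-4n^2\exp(-n^\eps/288)$,
\[
\int g^2\,d\mu\le\frac2n\sum_{i=1}^ng(x_i)^2+\lambda\|g\|_{\mathcal V}^2\qquad\text{for all }g\in\mathcal V .
\]
\end{lemma}

The fine coordinates have eigenvalues of order $k^{-2}$, so we will use Lemma \ref{lem:sampling} with $\tau$ close to $\frac12$. This calls for a weight on the coarse coordinates under which $\sum_j\lambda_j^{1/2}\varphi_j^2$ is constant. The eigenpairs themselves depend on the weight, so this is a fixed point problem. It has an exact solution.

\begin{lemma}[Balanced expansion]\label{lem:balanced}
Given $\sigma>0$, define $t,\beta,u>0$ by
\[
4\sigma^2\cosh t\,(\cosh t-1)=1,\qquad \beta=\frac1{\cosh t},\qquad \tanh\frac u2=\beta\tanh\frac t2 .
\]
There are an orthonormal basis $(\psi_m)_{m\ge0}$ of $L^2(\mathcal N(0,1))$ and constants $c_\sigma,C_\sigma>0$ such that, for $y,y'\in\RR$ and $\Gamma\sim\mathcal N(0,1)$,
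\begin{align}
e^{-\beta(y^2+y'^2)/4}\,e^{-\sigma^2(y-y')^2/2}&=c_\sigma\sum_me^{-2tm}\psi_m(y)\psi_m(y'),\label{eq:b1}\\
\sum_me^{-tm}\psi_m(y)^2&=\frac1{1-e^{-t}},\label{eq:b2}\\
\frac{e^{um}}{2m+1}\le\EE\left[e^{\beta\Gamma^2/2}\psi_m(\Gamma)^2\right]&\le C_\sigma e^{um}.\label{eq:b3}
\end{align}
\end{lemma}

For $\sigma=a$, the number $t$ is the one in \eqref{eq:kappa}, and $\kappa(\gamma)=2-u/t$. Since $0<\beta<1$, we have $0<u<t$ and so $1<\kappa(\gamma)<2$.

\paragraph{An overview of the main results.} Informally, \eqref{eq:b2} implies that $n$ uniform samples determine the coarse modes with $e^{-2tm}\gg n^{-2}$, and no others. By \eqref{eq:b3}, the first undetermined mode has unweighted squared norm about $e^{-2tm}e^{um}\approx n^{-\kappa(\gamma)}$. Under $\PP_{1/2}$ the factor $e^{um}$ is not paid: since $\beta<1$, the weighted sampling density still dominates the target density. Theorems \ref{thm:upper} and \ref{thm:lower} make these statements precise. We first treat the dimensions that Lemma \ref{lem:product} leaves out. There a stronger, point-wise bound holds.

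\begin{proposition}[Point-wise error in low dimension]\label{prop:low}
Fix $A,B_0>0$, $b\ge2$ and $\delta\in\{1,\frac12\}$. Let $d\le A\log n$, and let $X$ consist of $n$ independent points from $\PP_\delta$. Then w.h.p.\ every $f$ in the unit ball of $\Hs$ satisfies $\sup_{\mathcal X}|f-\hat f^{\sort}_n|\le n^{-B_0}$.
\end{proposition}

\begin{proof}
It suffices to bound $\sup|f|$ when $f|_X=0$. Let $B$ be a large constant, chosen at the end.

\emph{Step 1: a small approximating space.} Write \eqref{eq:fock} in sine coordinates, so that $z_k^2\le2\gamma N/k^2$ by Lemma \ref{lem:sine}. Put $r_k:=2\sqrt k$ and $\mathcal I:=\{\alpha:r^\alpha\le n^{B'}\}$. By the Cauchy--Schwarz inequality, deleting the monomials outside $\mathcal I$ changes $f$ by an amount whose square is at most
\[
\sum_{\alpha\notin\mathcal I}\frac{z^{2\alpha}}{\alpha!}\le n^{-B'}\exp\Big(\sum_kr_kz_k^2\Big)\le n^{-B'}e^{CN}\le n^{-2B},
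\]
provided $B'=B'(\gamma,A,B)$ is large. Moreover,
\[
\#\mathcal I\le n^{1/8}\prod_{k\le d}\left(1-r_k^{-1/(8B')}\right)^{-1}\le n^{1/4}
\]
for large $n$, because the factors tend to $1$ as $k\to\infty$ and $d\le A\log n$. So the unit ball lies within uniform distance $n^{-B}$ of a fixed space $V$ of dimension at most $n^{1/4}$.

\emph{Step 2: smallness on most of the simplex.} The sets $\{g>n^{-B}\}$, $g\in V$, have VC dimension at most $D:=n^{1/4}+1$. The $\eps$-net theorem \cite{HW} states that $C\eta^{-1}(D\log(D/\eta)+\log n)$ independent points meet all such sets of probability at least $\eta$, with probability at least $1-1/n$. Take $\eta=c_bn^{-1/2}/2$, with $c_b$ from \eqref{eq:dominate}, and apply this to $\pm g$, where $g\in V$ approximates $f$. W.h.p.\ every $f$ in the unit ball with $f|_X=0$ satisfies $\PP(|f|>2n^{-B})\le n^{-1/2}$.

\emph{Step 3: propagation along a segment.} We use the ray argument of \cite{BG}. Fix an interior point $z^\circ$ of the simplex $z(\mathcal X)$. A uniform point of the simplex can be written as $z^\circ+s(z^\partial-z^\circ)$, where $z^\partial$ is a random boundary point and $s\in[0,1]$ is independent with density $d\cdot s^{d-1}$. A set of length $h$ has probability at least $h^d$ under this density. Hence, for some $z^\partial$, the function $\phi(s):=f(z^\circ+s(z^\partial-z^\circ))$ satisfies $|\phi|\le2n^{-B}$ on a set $E\subset[0,1]$ of length at least
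\[
1-n^{-1/(2d)}\ge1-e^{-1/(2A)}=:\ell .
\]
The function $\phi$ is entire and $|\phi(s)|\le e^{2\gamma d|s|^2}$. By Cauchy's estimate on $|s|=8/\ell$, its Taylor polynomial $T$ of degree $p$ satisfies $|\phi-T|\le n^{C'}(\ell/8)^p$ on $[0,1]$, where $C'=C'(\gamma,A)$. The Remez inequality $\sup_{[0,1]}|T|\le(4/\ell)^p\sup_E|T|$ gives
\[
|f(z^\circ)|=|T(0)|\le2(4/\ell)^pn^{-B}+2^{-p}n^{C'} .
\]
Take $p=\lceil(C'+B_0+1)\log_2n\rceil$, and then take $B$ large. The bound extends to the boundary by continuity.
\end{proof}

\begin{theorem}[Dimension-free approximation error]\label{thm:upper}
Fix $\gamma,\eps_0>0$. The following bounds hold w.h.p., uniformly over all $d\ge1$.
\begin{enumerate}
\item[(i)] If $X$ consists of $n$ independent points from $\PP$, then $\Err_d(X)\le n^{-\kappa(\gamma)+\eps_0}$.
\item[(ii)] If $b\ge b_0(\gamma,\eps_0)$ is fixed and $X$ consists of $n$ independent points from $\PP_{1/2}$, then $\Err_d(X)\le n^{-2+\eps_0}$.
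\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta=1$ in case (i) and $\delta=\frac12$ in case (ii). Fix a small $\eps$, and take $b$ and $A$ from Lemma \ref{lem:product}. By Proposition \ref{prop:low} we may assume $d\ge A\log n$.

Lemma \ref{lem:product}(i) shows that $\PP_\delta$ is a mixture in which $\GG_\delta(\cdot\mid\Omega)$ has weight at least $n^{-\eps}/2$. So w.h.p.\ $X$ contains a subsample $X'$ of $n':=\lceil n^{1-2\eps}\rceil$ independent points from $\GG_\delta(\cdot\mid\Omega)$. Its law is within total variation distance $n^{-4}$ of $\GG_\delta^{\otimes n'}$.

Apply Lemma \ref{lem:balanced} with $\sigma=a/\sqrt\delta$ to each of $b-1$ orthonormal coordinates of $\sqrt\delta\,y$. For $\mathbf m\in\mathbb Z_{\ge0}^{b-1}$ let $\psi_{\mathbf m}$ be the corresponding product basis function, and put $\omega(y):=e^{-\beta\delta|y|^2/2}$. By \eqref{eq:b1}, the kernel of $\mathcal V:=\sqrt\omega\,\mathcal W$ has the $\GG_\delta$-orthonormal eigenfunctions $\psi_{\mathbf m}e_i$, with eigenvalues $\lambda_{\mathbf m,i}=c_\sigma^{b-1}e^{-2t|\mathbf m|}\mu_i$. Since $2\tau\ge1$, identity \eqref{eq:b2} gives
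\[
\sum_{\mathbf m,i}\lambda_{\mathbf m,i}^\tau\,\psi_{\mathbf m}^2e_i^2\le C_b\sum_i\mu_i^\tau e_i^2 .
\]
The right side has $L^{1/\eps}$ norm at most $C_bn^\eps$. For $\lambda:=n^{-2+16\eps}$ we have $\lambda^\tau(n')^{1-2\eps}\ge n^{2\eps}$. Hence w.h.p.\ the conclusion of Lemma \ref{lem:sampling} holds on $X'$.

Now let $f$ be in the unit ball with $f|_X=0$, and take $g$ from Lemma \ref{lem:product}(iii). Then $|g|\le n^{-5}$ on $X'$, and therefore
\begin{equation}\label{eq:weighted}
\int\omega g^2\,d\GG_\delta\le2n^{-10}+\lambda n^{2\eps}\le2n^{-2+18\eps}.
\end{equation}
Parts (i) and (iii) of the same lemma, with $|f|\le1$, give
\begin{equation}\label{eq:back}
\int f^2\,d\PP\le n^{-5}+2n^{3\eps}\left(n^{-10}+\int g^2\,d\GG_1\right).
\end{equation}

In case (ii), the measure $\omega\,d\GG_{1/2}$ has $y$-density proportional to $e^{-(1+\beta)|y|^2/4}\ge e^{-|y|^2/2}$. So $\int g^2d\GG_1\le C_bn^{-2+18\eps}$, and \eqref{eq:back} gives $\Err_d(X)\le C_bn^{-2+21\eps}$.

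In case (i), expand $\sqrt\omega\,g=\sum_{\mathbf m}\psi_{\mathbf m}(y)g_{\mathbf m}(w)$. The quantity $\|g_{\mathbf m}\|^2_{L^2(\nu)}$ is bounded both by \eqref{eq:weighted} and by $\max_i\lambda_{\mathbf m,i}\|g\|_{\mathcal W}^2$. Since $\mu_i\le4$, for every $\theta\in(0,1)$ we get
\[
\|g_{\mathbf m}\|_{L^2(\nu)}\le C_bn^{9\eps}\min\{n^{-1},e^{-t|\mathbf m|}\}\le C_bn^{9\eps-\theta}e^{-(1-\theta)t|\mathbf m|}.
\]
By the triangle inequality and \eqref{eq:b3},
\[
\|g\|_{L^2(\GG_1)}\le\sum_{\mathbf m}\|\omega^{-1/2}\psi_{\mathbf m}\|_{L^2(\GG_1)}\|g_{\mathbf m}\|_{L^2(\nu)}
\le C_bn^{9\eps-\theta}\sum_{\mathbf m}e^{(u/2-(1-\theta)t)|\mathbf m|}.
\]
The last series converges when $2\theta<2-u/t=\kappa(\gamma)$. For such $\theta$, \eqref{eq:back} gives $\Err_d(X)\le C_bn^{-2\theta+21\eps}$. Take $\eps$ small and $2\theta$ close to $\kappa(\gamma)$.
\end{proof}

\subsection{Probabilistic lower bound}

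We now show that the exponent in Theorem \ref{thm:upper}(i) is exact. The proof cancels one coarse mode at all sample points, using terms that are linear in the other coordinates.

\begin{theorem}[Sharpness for uniform sampling]\label{thm:lower}
Fix $\gamma,\eps_0>0$, and let $X$ consist of $n$ independent points from $\PP$. Then w.h.p., uniformly over $d\ge n^4$,
\[
\Err_d(X)\ge n^{-\kappa(\gamma)-\eps_0}.
\]
\end{theorem}

\begin{proof}
Write $\kappa=\kappa(\gamma)$ and fix $\eps>0$ with $9\eps<\min\{\eps_0,2-\kappa\}$. Couple the points $x_i$ independently with copies $Z_i=(a\Gamma_{ik}/k)_k$ of $Z$, as in Lemma \ref{lem:coupling}. We use Lemma \ref{lem:balanced} with $\sigma=a$. For $z\in\ell^2$ put
\[
\phi_m(z):=\sqrt{c_a}\,e^{-tm}e^{\beta z_1^2/(4a^2)}\,\psi_m(z_1/a)\,\exp\Big(-\frac12\sum_{k\ge2}z_k^2\Big).
\]
By \eqref{eq:b1}, the kernel of $\mathcal G$ equals $\sum_{m,\alpha}\phi_m(z)\phi_m(z')z^\alpha z'^\alpha/\alpha!$, where $\alpha$ runs over multi-indices supported on $k\ge2$.

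\emph{Step 1: a family of large functions.} Let $J:=n^{1+3\eps}$, and let $m_*$ be the largest integer with $Je^{-tm_*}\ge1+2/(e^t-1)$. Then $c/J\le e^{-tm_*}\le C/J$. The sets
\[
I_m:=\mathbb Z\cap\left(Je^{-tm},Je^{-t(m-1)}\right],\qquad 0\le m\le m_*,
\]
are disjoint subsets of $\{2,3,\dots\}$, and $\#I_m\ge cJe^{-tm}$. For a real vector $(h_k)$ indexed by their union, put
\begin{equation}\label{eq:fool}
f(z):=\phi_{m_*}(z)-\sum_{m\le m_*}\sum_{k\in I_m}h_k\,\frac{ke^{tm}}{a}\,\phi_m(z)z_k .
\end{equation}
Since $ke^{tm}\le e^tJ$ on $I_m$, we have $\|f\|_{\mathcal G}^2\le1+CJ^2|h|^2$. The term with index $k$ is odd in $z_k$, so it is orthogonal to $\phi_{m_*}$ under the law of $Z$. Thus \eqref{eq:b3} shows that, for large $n$ and every $h$,
\begin{equation}\label{eq:large}
\EE f(Z)^2\ge\EE\phi_{m_*}(Z)^2\ge\frac{c\,e^{-(2t-u)m_*}}{2m_*+1}\ge\frac{cJ^{-\kappa}}{\log J}\ge n^{-\kappa-7\eps}.
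\end{equation}

\emph{Step 2: vanishing at the points $Z_i$.} Define vectors in $\RR^n$ by
\[
v_k:=\left(\psi_m(\Gamma_{i1})\Gamma_{ik}\right)_{i\le n}\quad(k\in I_m),\qquad v_*:=e^{-tm_*}\left(\psi_{m_*}(\Gamma_{i1})\right)_{i\le n}.
\]
The conditions $f(Z_i)=0$ read $\sum_kh_kv_k=v_*$. By Markov's inequality and a union bound, w.h.p.
\[
\max_{m\le m_*}\sum_i\psi_m(\Gamma_{i1})^2\le n^{1+\eps}
\qquad\text{and}\qquad
\max_{i\le n}\sum_{m>m_*}e^{-tm}\psi_m(\Gamma_{i1})^2\le\frac12 .
\]
Indeed, the failure probabilities are at most $Cn^{-\eps}\log n$ and $Cn/J$. Condition on values $\Gamma_{i1}$ with these properties. The balance identity \eqref{eq:b2} then gives
\begin{equation}\label{eq:diag}
\sum_{m\le m_*}\#I_m\,\psi_m(\Gamma_{i1})^2\ge cJ\qquad\text{for every }i .
\end{equation}
In the vectors $v_k$, replace $\Gamma_{ik}$ by $\Gamma_{ik}1\{\Gamma_{ik}^2\le n^\eps\}$. W.h.p.\ this changes nothing. The truncated vectors are independent and satisfy $|v_k|^2\le n^{1+2\eps}$. The matrix $H:=\sum_kv_kv_k^\top$ has a diagonal expectation, which is $\succeq cJ\,I$ by \eqref{eq:diag}.

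The matrix Chernoff inequality \cite[Theorem 1.1]{Tropp} applies to a sum $H$ of independent positive semidefinite $n\times n$ matrices of norm at most $M$. It states that, if $\mu=\lambda_{\min}(\EE H)$, then $\lambda_{\min}(H)\le\mu/2$ has probability at most $ne^{-\mu/(8M)}$. Here $\mu/M\ge cn^\eps$, so w.h.p.\ $H\succeq cJ\,I$. The solution $h$ of least norm then satisfies
\[
J^2|h|^2=J^2v_*^\top H^{-1}v_*\le CJ|v_*|^2\le Cn^{1+\eps}/J\longrightarrow0 .
\]
So w.h.p.\ there is $f$ of the form \eqref{eq:fool} with $\|f\|_{\mathcal G}\le2$ and $f(Z_i)=0$ for all $i$.

\emph{Step 3: conditioning of the Gram matrix.} The matrix $G:=(e^{-|Z_i-Z_j|^2/2})_{i,j}$ is the entrywise product of the Gram matrix $G'$ of the coordinates $n<k\le5n$ with a positive semidefinite matrix of unit diagonal. By the Schur product theorem, $\lambda_{\min}(G)\ge\lambda_{\min}(G')$. Let $Z'_i$ collect these $4n$ coordinates of $Z_i$. W.h.p.\ all $|Z'_i|\le1$, and the $n\times4n$ Gaussian matrix $(\Gamma_{ik})$ has least singular value at least $\sqrt n/2$ \cite{DS}. Keeping only the linear term in the expansion of $e^{\langle Z'_i,Z'_j\rangle}$, we get
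\[
\lambda_{\min}(G)\ge e^{-1}\left(\frac a{5n}\right)^2\frac n4=\frac cn .
\]

\emph{Step 4: return to the cube.} Let $S,\hat S:\mathcal G\to\RR^n$ be evaluation at the points $Z_i$ and $\hat z(x_i)$, respectively. By \eqref{eq:lip}, Lemma \ref{lem:coupling} and $d\ge n^4$, w.h.p.
\[
\|S-\hat S\|^2\le\sum_i|\hat z(x_i)-Z_i|^2\le n^{-3+2\eps}.
\]
Since $SS^*=G$, Step 3 shows that $\hat S$ has a right inverse of norm at most $C\sqrt n$. Also $|\hat Sf|\le2n^{-3/2+\eps}$. Hence there is $\tilde f\in\mathcal G$ with $\hat S\tilde f=0$ and $\|\tilde f-f\|_{\mathcal G}\le Cn^{-1+\eps}$. The function $\tilde f\circ\hat z$ vanishes on $X$ and has norm at most $3$ in $\Hs$. By \eqref{eq:large}, \eqref{eq:lip} and Lemma \ref{lem:coupling},
\[
\|\tilde f\circ\hat z\|_{L^2(\PP)}\ge n^{-(\kappa+7\eps)/2}-Cn^{-1+\eps}-\frac{C\log(2d)}{\sqrt d}\ge\frac12n^{-(\kappa+7\eps)/2},
\]
where we used $9\eps<2-\kappa$. So $\Err_d(X)\ge n^{-\kappa-7\eps}/36$.
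\end{proof}

\subsection{Numerical examples}

Table \ref{tab:kappa} evaluates formula \eqref{eq:kappa}; it does not report simulations. The exponent tends to $2$ as $\gamma\to0$, and it equals $1+\pi^2/(8\gamma)+O(\gamma^{-2})$ as $\gamma\to\infty$. At the value $\gamma=10$ used in \cite{CZ}, the block design raises the exponent from about $1.10$ to nearly $2$. These rates are asymptotic in $n$. We have not optimized the number of blocks or the threshold $d\ge n^4$.

\begin{table}[ht]
\centering
\caption{The dimension-free exponent of uniform sampling.}\label{tab:kappa}
\begin{tabular}{cccccc}
\toprule
$\gamma$&$0.01$&$0.1$&$1$&$10$&$100$\\
\midrule
$\kappa(\gamma)$&$1.95$&$1.81$&$1.46$&$1.10$&$1.01$\\
\bottomrule
\end{tabular}
\end{table}

The collapse of the unsorted interpolant in Remark \ref{rem:unsorted} is consistent with \cite[Table 1]{CZ}. The unsorted Gaussian errors reported there for $d=9$ and $d=12$ are $4.487$ and $6.043$. The errors of the zero function for the same target are $4.5$ and $6$.

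\section{Dimension-free decay of eigenvalues}

Let $\lambda_1^{\sort}\ge\lambda_2^{\sort}\ge\cdots$ be the eigenvalues of the integral operator of $\K^{\sort}$ on $L^2(\PP)$. Define $r_k\in(0,1)$ by $r_k/(1-r_k)^2=a^2/k^2$. Let $\lambda_1^\infty\ge\lambda_2^\infty\ge\cdots$ list the numbers $\prod_k(1-r_k)r_k^{\alpha_k}$, over all finitely supported multi-indices $\alpha$.

\begin{theorem}\label{thm:eig}
For every $\eps>0$ and all $d,j\ge1$,
\[
\lambda_j^{\sort}\le C_\eps\,j^{-2+\eps},\qquad
\left|\sqrt{\lambda_j^{\sort}}-\sqrt{\lambda_j^\infty}\right|\le\frac{C\log(2d)}{\sqrt d},\qquad
\lambda_j^\infty\ge c\,j^{-2}.
\]
In particular, $\sup_d\lambda_j^{\sort}=j^{-2+o(1)}$.
\end{theorem}

\begin{proof}
The functions vanishing on $n$ points form a subspace of codimension at most $n$. By the min-max principle,
\begin{equation}\label{eq:minmax}
\lambda_{n+1}^{\sort}\le\Err_d(X)\qquad\text{for every design $X$ of size $n$.}
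\end{equation}
The first bound follows from Theorem \ref{thm:upper}(ii) and $\lambda_1^{\sort}\le1$.

The numbers $(\lambda_j^{\sort})^{1/2}$ are the singular values of the map $f\mapsto f(\hat z(x))$ from $\mathcal G$ to the $L^2$ space of the coupling in Lemma \ref{lem:coupling}. The kernel $e^{-(z_k-z_k')^2/2}$ under $\mathcal N(0,a^2/k^2)$ has eigenvalues $(1-r_k)r_k^m$, $m\ge0$, by Mehler's formula \eqref{eq:mehler}; see also \cite{FHW}. Taking tensor products, the map $f\mapsto f(Z)$ has singular values $(\lambda_j^\infty)^{1/2}$. By \eqref{eq:lip}, the two maps differ in norm by at most $C\log(2d)/\sqrt d$. This proves the second bound. Finally, $r_k$ is decreasing and of order $k^{-2}$, so $\lambda_j^\infty\ge r_j\prod_k(1-r_k)\ge cj^{-2}$.
\end{proof}

Together with \eqref{eq:minmax} and Theorem \ref{thm:upper}(ii), this identifies the best exponent.

\begin{corollary}[Optimal designs]\label{cor:optimal}
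For large $n$ and $d\ge n^4$, every design of size $n$ has $\Err_d(X)\ge cn^{-2}$. Consequently,
\[
\sup_{d\ge1}\ \inf_{\#X=n}\Err_d(X)=n^{-2+o(1)} .
\]
\end{corollary}

\appendix
\section{Proofs of the supporting lemmas}

\subsection*{Proof of Lemma \ref{lem:sine}}

Let $D_l:=U_l-U_{l-1}$ for $1\le l\le N$, with $U_0=0$ and $U_N=1$. Summation by parts gives
\[
\xi_k=\sum_{l=1}^Nc_{kl}D_l,\qquad c_{kl}:=\sqrt{\frac2N}\,\frac{\cos(\pi k(l-\frac12)/N)}{2\sin(\pi k/(2N))},\qquad \sum_lc_{kl}=0 .
\]
As $\sin(\pi k/(2N))\ge k/N$, we have $|c_{kl}|\le M:=\sqrt N/k$. This proves the first claim.

The spacings satisfy $\EE D_lD_{l'}=(1+1\{l=l'\})/(N(N+1))$. By orthogonality of the discrete cosines, the $\xi_k$ are uncorrelated, with variances $[4N(N+1)\sin^2(\pi k/(2N))]^{-1}$. The bracket is at least $\pi^2(1+1/N)(1-1/N^2)\ge\pi^2$ for $N\ge2$. This proves the second claim.

For $p>N$ the third claim follows from the first. For even $p\le N$, write $D_l=E_l/S$, where the $E_l$ are independent standard exponential variables and $S=\sum_lE_l$. Then $S$ is independent of $(D_l)$ and $\EE S^p\ge N^p$. For $0<r\le1/(2M)$,
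\[
\EE e^{\pm rS\xi_k}=\prod_l(1\mp rc_{kl})^{-1}\le e^{r^2NM^2}.
\]
Use $s^p\le p^pr^{-p}\cosh(rs)$ with $r=\sqrt{p/N}/(2M)$. This gives $\EE\xi_k^p\le(p/(rN))^pe^{p/4}=(2e^{1/4}\sqrt p/k)^p$. \qed

\subsection*{Proof of Lemma \ref{lem:product}}

We choose $b$ large, then $A$ large, then $n$ large. The constants $C_0,C_1,C_2$ below depend only on $\gamma$.

\emph{Part (i).} Let $w_{jk}$ be the coordinates of $w_j$ in the sine basis of the $j$th block. Lemma \ref{lem:sine}, applied with $N_j$ in place of $N$, gives
\begin{equation}\label{eq:wmom}
\|w_{jk}\|_{L^p(\nu)}\le\frac{C\sqrt p}{bk}\qquad\text{for even }p .
\end{equation}
Hence $|w|^2$ has $L^{p/2}$ norm at most $Cp/b$. Markov's inequality with $p=2\lceil6\log n\rceil$ shows that $\nu(|w|^2>C_0b^{-1}\log n)\le n^{-6}$. Put $r:=10\sqrt{\log n}$ and
\[
\Omega:=\left\{|y|\le r,\ |w|^2\le C_0b^{-1}\log n,\ w\in\operatorname{supp}\nu\right\}.
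\]
For $|y|\le r$ we have $|s_j-1|\le\sqrt{200b/A}\le\frac12$. Also $\sum_jN_j(s_j-1)=0$ and $\sum_jN_j(s_j-1)^2=\frac N{N+1}|y|^2$. Expanding the logarithm, we obtain
\[
\sum_j(\delta N_j-1)\log s_j=-\frac\delta2|y|^2+O\left(\sqrt{b/A}\,\log n+b\right).
\]
With \eqref{eq:density}, this gives the bounds on $d\PP_\delta/d\GG_\delta$.

For $\delta=1$ the left side is concave in $y$, vanishes at $y=0$, and is at most $-r^2/3$ on $|y|=r$. It is therefore at most $-r|y|/3$ for $|y|\ge r$. So $\PP(|y|>r)\le C_be^{-r^2/5}$. The same bound holds under $\GG_\delta$, and (i) follows.

\emph{Part (iii).} We first bound $L$. Under $\PP$ we have $Ly=\EE[z\mid y]$ and $\Cov(y)=I$. Thus $LL^\top\preceq\Cov(z)\preceq a^2I$. For a lower bound, the entries of $Ly$ in positions $i_{j-1},\dots,i_j$ form an arithmetic progression with total increment $\sqrt{2\gamma}\,(Y_j-p_j)$. Their squares sum to at least $\gamma N_j(Y_j-p_j)^2/6\ge c\,y_j^2/b^2$. Each position is counted at most twice, so
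\begin{equation}\label{eq:L}
c_b|y|\le|Ly|\le a|y| .
\end{equation}
By \eqref{eq:L}, the Fourier transform of $e^{-|Ly|^2/2}$ is at most $C_b$ times that of $e^{-a^2|y|^2/2}$. Hence the RKHS of $e^{-|L(y-y')|^2/2}$ embeds, with norm at most $C_b$, into the RKHS $\mathcal W_0$ of $e^{-a^2|y-y'|^2/2}$.

Put $v:=\sum_js_jw_j$, so that $z=Ly+v$ by \eqref{eq:split}. On $\Omega$ we have $|v|\le2|w|$, and therefore
\begin{equation}\label{eq:disc}
|Ly+\zeta v|^2\le C_1\log n\qquad\text{for all complex }|\zeta|\le\sqrt b .
\end{equation}
The function $\rho:=e^{(|z|^2-|Ly|^2)/2}$ satisfies $|\log\rho|\le Cb^{-1/2}\log n\le\eps\log n$ on $\Omega$. With $F$ as in \eqref{eq:fock}, we have $\rho f=e^{-|Ly|^2/2}F(z)$.

We truncate $F$ twice. Let $F_M$ be its Taylor polynomial of degree $M:=\lceil C_2\log n\rceil$. For suitable $C_2$, on $\Omega$,
\[
|F(z)-F_M(z)|^2\le\sum_{l>M}\frac{|z|^{2l}}{l!}\le2^{-M}e^{2|z|^2}\le n^{-12}.
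\]
Next put $q:=\lceil(C_1+12)\log n/\log b\rceil$, which is at most $M$ for large $b$. By \eqref{eq:disc} and Cauchy's estimate, the terms of degree above $q$ in $\zeta\mapsto F_M(Ly+\zeta v)$ contribute at most $n^{C_1/2}b^{-q/2}\le n^{-6}$ at $\zeta=1$.

Let $\alpha=(\alpha_{jk})$ be a multi-index for the orthonormal block sine directions, and put $s^\alpha:=\prod_{j,k}s_j^{\alpha_{jk}}$. Then $v^\alpha=s^\alpha w^\alpha$. Define
\begin{gather*}
R(w,w'):=\sum_{|\alpha|\le q}\frac{w^\alpha w'^\alpha}{\alpha!},\qquad
g(y,w):=\sum_{|\alpha|\le q}g_\alpha(y)\frac{w^\alpha}{\sqrt{\alpha!}},\\
g_\alpha(y):=e^{-|Ly|^2/2}\,s^\alpha\,\frac{(\partial^\alpha F_M)(Ly)}{\sqrt{\alpha!}} .
\end{gather*}
The two truncation bounds give $|g-\rho f|\le2n^{-6}$ on $\Omega$.

It remains to bound the norm of $g$. Restriction to the range of $L$ is a contraction between Fock spaces. On polynomials of degree less than $M$, multiplication by a linear form of unit length has Fock norm at most $\sqrt M$. By \eqref{eq:L}, $s_j-1$ is a linear form in $Ly$ of length at most $C_b/\sqrt N$. So multiplication by $s_j$ has norm at most $1+C_b\sqrt{M/N}\le2$ on these polynomials, once $A$ is large. Since $\deg\partial^\alpha F_M\le M-|\alpha|$, we obtain
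\[
\|g_\alpha\|_{\mathcal W_0}^2\le C_b\,4^{|\alpha|}\,\|\partial^\alpha F_M\|_{\mathcal F}^2/\alpha! .
\]
Complete the block sine directions to an orthonormal basis of $\RR^d$, and write $F_M=\sum_{\alpha'}c_{\alpha'}z^{\alpha'}/\sqrt{\alpha'!}$. Then $\|\partial^\alpha F_M\|_{\mathcal F}^2/\alpha!=\sum_{\alpha'}c_{\alpha'}^2\binom{\alpha'}{\alpha}$. By Vandermonde's identity, the sum of these numbers over $|\alpha|=l$ is at most $\binom Ml$. Therefore
\[
\|g\|_{\mathcal W}^2\le\sum_{|\alpha|\le q}\|g_\alpha\|_{\mathcal W_0}^2\le C_b4^q\sum_{l\le q}\binom Ml\le C_b\left(\frac{4eM}q\right)^q\le C_b\,n^{C\log\log b/\log b}\le n^{2\eps}.
\]

\emph{Part (ii).} Diagonalize $R$ in $L^2(\nu)$. The $e_i$ are polynomials of degree at most $q$, and the $\mu_i$ are the eigenvalues of the Gram matrix of the functions $w^\alpha/\sqrt{\alpha!}$. By concavity, $\sum_i\mu_i^\tau\le\sum_\alpha(\EE w^{2\alpha}/\alpha!)^\tau$. For $|\alpha|=l\ge1$, H\"older's inequality, \eqref{eq:wmom} and $l^l\le e^ll!$ give
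\[
\frac{\EE w^{2\alpha}}{\alpha!}\le\frac1{\alpha!}\prod_{j,k}\|w_{jk}\|_{L^{2l}}^{2\alpha_{jk}}\le\frac{l!}{\alpha!}\prod_{j,k}\left(\frac C{bk}\right)^{2\alpha_{jk}}.
\]
We sum with the multinomial theorem, as in \cite{CDS}. Since $(l!/\alpha!)^\tau\le l!/\alpha!$ and $2\tau=1+2\eps$,
\[
\sum_i\mu_i^\tau\le\sum_{l\ge0}\Big(Cb^{-2\eps}\sum_{k\ge1}k^{-1-2\eps}\Big)^l\le2
\]
for large $b$.

Finally, $\nu$ is log-concave. For log-concave probability measures in any dimension, every polynomial $P$ of degree at most $q$ satisfies $\|P\|_{L^{2p}}\le(Cp)^q\|P\|_{L^2}$ for $p\ge1$, with an absolute constant $C$ \cite[Theorem 7]{CW}. Thus
\[
\Big\|\sum_i\mu_i^\tau e_i^2\Big\|_{L^{1/\eps}(\nu)}\le2(C/\eps)^{2q}\le n^\eps
\]
for large $b$ and $n$, by the choice of $q$. \qed

\subsection*{Proof of Lemma \ref{lem:sampling}}

Let $\Psi:=\big(\sqrt{\lambda_j/(\lambda_j+\lambda)}\,\varphi_j\big)_j\in\ell^2$ and $M:=n^{1-\eps}$. Since $\lambda_j/(\lambda_j+\lambda)\le(\lambda_j/\lambda)^\tau$, the function $|\Psi|^2$ has $L^{1/\eps}$ norm at most $n^{1-2\eps}$. Hence
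\[
\EE\left[|\Psi|^21\{|\Psi|^2>M\}\right]\le M\,\EE\left[(|\Psi|^2/M)^{1/\eps}\right]\le n^{-\eps}\le\tfrac14 .
\]
Put $\Psi':=\Psi1\{|\Psi|^2\le M\}$. Oliveira's inequality \cite[Lemma 1]{Oliveira}, which holds in separable Hilbert spaces, applies to random vectors with $|\Psi'|^2\le M$ and $\|\EE\Psi'\otimes\Psi'\|\le1$. It states that the average of $n$ independent copies of $\Psi'\otimes\Psi'$ is at distance at least $r$ from its mean, in operator norm, with probability at most $4n^2\exp(-nr^2/(16M+8Mr))$. Taking $r=\frac14$, we find that with the stated probability
\[
\frac1n\sum_i\Psi(x_i)\otimes\Psi(x_i)\succeq\EE\Psi'\otimes\Psi'-\tfrac14I\succeq\EE\Psi\otimes\Psi-\tfrac12I .
\]
Write $g=\sum_jc_j\sqrt{\lambda_j}\,\varphi_j$ with $\sum_jc_j^2=\|g\|_{\mathcal V}^2$. The vector $v:=(c_j\sqrt{\lambda_j+\lambda})_j$ satisfies $g=\langle v,\Psi\rangle$ and $|v|^2=\int g^2d\mu+\lambda\|g\|_{\mathcal V}^2$. Evaluating the last display at $v$ proves the lemma. \qed

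\subsection*{Proof of Lemma \ref{lem:balanced}}

Put $\Lambda:=\frac12\coth(t/2)$. Let $h_m$ be the orthonormal Hermite functions in $L^2(\RR)$, scaled so that $h_0$ is proportional to $e^{-\Lambda y^2/2}$. Mehler's formula states that, for $0\le r<1$,
\begin{equation}\label{eq:mehler}
\sum_mr^mh_m(y)h_m(y')=\sqrt{\frac\Lambda{\pi(1-r^2)}}\,
\exp\left(-\frac\Lambda4\left[\frac{1-r}{1+r}(y+y')^2+\frac{1+r}{1-r}(y-y')^2\right]\right).
\end{equation}
Set $\psi_m(y):=(2\pi)^{1/4}e^{y^2/4}h_m(y)$. From $\coth(t/2)=\sinh t/(\cosh t-1)$ we get
\[
\Lambda\tanh t=\frac{1+\beta}2,\qquad \Lambda(\coth t-\tanh t)=\frac1{2\cosh t\,(\cosh t-1)}=2\sigma^2 .
\]
For $r=e^{-2t}$, the exponent in \eqref{eq:mehler} is therefore $-\frac{1+\beta}4(y^2+y'^2)-\frac{\sigma^2}2(y-y')^2$. This proves \eqref{eq:b1}.

For $r=e^{-t}$ and $y=y'$, the exponent is $-\Lambda\tanh(t/2)\,y^2=-y^2/2$. So the left side of \eqref{eq:b2} is constant, and integration against $\mathcal N(0,1)$ gives its value.

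Let $B_m$ be the expectation in \eqref{eq:b3}, and put $T:=\beta/(2\Lambda)=\tanh(u/2)$. Integrate the diagonal of \eqref{eq:mehler} against $e^{\beta y^2/2}\,dy$. For $0\le r<e^{-u}$ this gives
\[
\sum_mB_mr^m=\left[(1-r^2)\left(\frac{1-r}{1+r}-T\right)\right]^{-1/2}=\left[(1-T)(1-r)(1-e^ur)\right]^{-1/2}.
\]
With $\pi_l:=4^{-l}\binom{2l}l$, we conclude that $B_m=(1-T)^{-1/2}\sum_{l\le m}\pi_l\pi_{m-l}e^{ul}$. Now \eqref{eq:b3} follows from $\sum_{l\le m}\pi_l\pi_{m-l}=1$ and $\pi_m\ge1/(2m+1)$. \qed

\end{document}
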